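# ON THE PATTERNS OF LOCAL NON-GLOBAL MINIMIZERS OF QUADRATIC OPTIMIZATION PROBLEMS WITH ONE QUADRATIC AND SEVERAL LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic function subject to one possibly nonconvex quadratic constraint and $m\ge1$ linear inequalities, assuming that the Hessian of the Lagrangian is positive definite for some real multiplier. We prove that one may prescribe, independently for each of the $2^m$ sets of linear constraints, whether it is the active set of zero, one or two local non-global minimizers. Some problem in $2^{m+1}+2$ variables then has exactly these local non-global minimizers. We also show that the largest possible number of strict local non-global minimizers is exactly $2^{m+1}$. Each prescription is realized by a set of data of positive measure. Among such realizations, our number of variables is optimal up to a factor $O(m^2)$ for most prescriptions.

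**Key words.** quadratically constrained quadratic optimization, local non-global minimizer, generalized trust-region subproblem, active set

**AMS subject classifications.** 90C20, 90C26, 90C46

## 1. Introduction.

Our starting point is the problem

$$\begin{aligned}\min\quad & q(x):=x^TAx+2a^Tx\\ & g(x):=x^TBx+2b^Tx+\beta\le 0,\end{aligned}\tag{1.1}$$

with symmetric $A,B\in\mathbb R^{n\times n}$, together with its extension by linear inequalities,

$$\begin{aligned}\min\quad & q(x)\\ & g(x)\le0,\\ & h_i(x):=c_i^Tx-\gamma_i\le 0,\quad i\in M:=\{1,\dots,m\},\end{aligned}\tag{1.2}$$

and the equality version

$$\min\{q(x)\mid g(x)=0,\ h_i(x)\le0,\ i\in M\}.\tag{1.3}$$

The *active set* of a point $x$ is $\{i\in M\mid h_i(x)=0\}$. The *pattern* of a problem is the function that assigns to each $J\subseteq M$ the number of local non-global minimizers with active set $J$.

The global minimizers of (1.1) were characterized by Moré [11]. Its local non-global minimizers matter because they can become optimal when constraints are added. Martínez [10] proved that there is at most one when the feasible set is a ball. Taati and Salahi [16] extended his analysis to (1.1) under the condition that $A+\hat\lambda B\succ0$ for some real $\hat\lambda$. They used it to solve (1.2) for $m=1$, as [13] had done for the ball. They also asked how many local non-global minimizers can exist, and proposed the study of problems with more constraints. Wang, Song and Xia [18] gave a second-order characterization and an example with two such minimizers. The bound two was conjectured in [14] and proved by Ai, Zhang and Yuan [1].

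For $m\ge 1$, a local minimizer of (1.2) with active set $J$ is also a local minimizer of the *face problem*

$$\min\{q(x)\mid g(x)\le0,\ h_i(x)=0,\ i\in J\},\tag{1.4}$$

which has the form (1.1). The algorithms of Hsia and Sheu [8], Bienstock and Michalka [5] and Beck and Pan [4] for ball constraints search through such face problems, and so does Algorithm 5.2 of [16]. This raises the question of how the solutions of different face problems constrain each other.

Without the quadratic constraint they do so strongly. For example, the active set of one strict local minimizer cannot contain that of another. The problem of describing the families that occur was raised by Vickers and Cannings [17] in evolutionary game theory, and we borrow the word "pattern" from them.

We show that one quadratic constraint changes this picture. Under the regularity condition of [16], we prove the following for every $m\ge1$.

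1. Every function from the subsets of $M$ to $\{0,1,2\}$ is the pattern of an instance of (1.2) and (1.3) with $n=2^{m+1}+2$ (Theorem 5.1).
2. The maximum number of strict local non-global minimizers of (1.2), and of (1.3), over all dimensions is exactly $2^{m+1}$ (Corollary 5.2). The upper bound needs neither a constraint qualification nor boundedness.
3. Most of these functions cannot be the pattern of (1.2) on a set of data of positive measure unless $n\ge c\,2^m/m^2$, where $c>0$ is an absolute constant (Theorem 5.3).

The proofs combine a count with a construction. The count treats together all $2^m$ problems obtained by reversing some of the linear inequalities, in the manner of deletion and restriction for hyperplane arrangements [20]. It shows that these problems have at most $2^{m+1}$ strict local non-global minimizers in total. The construction produces exactly this many and controls which of them belong to the original problem. Its main step merges two problems with $m$ linear constraints each into one problem with only $m+1$. Recursions over separated scales are familiar from the polytopes of Klee and Minty [9] and Amenta and Ziegler [2]. Here the multiplier of the quadratic constraint selects the scale.

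Section 2 collects preliminaries, Section 3 gives the count, and Section 4 gives the construction. Section 5 contains the main theorems. Section 6 treats several quadratic constraints with a common Hessian.

**Notations:** We write $A\succ0$ ($A\succeq 0$) for positive definiteness (semidefiniteness), and $2^M$ for the set of subsets of $M$. The *data* of a problem are the coefficients of $q,g,h_1,\dots,h_m$. Additive constants in $q$ are immaterial. Measure means Lebesgue measure.

## 2. Preliminaries.

### 2.1. The problem without linear constraints.

We use the regularity condition of [16].

**Assumption 1.** $A+\hat\lambda B\succ0$ for some $\hat\lambda\in\mathbb R$.

This assumption is inherited by restrictions to affine subspaces. If $B\succeq0$, we choose $\hat\lambda\ge0$ and put $\kappa=1$. Otherwise we put $\kappa=2$.

**THEOREM 2.1** ([1, Theorems 2.18, 2.19 and 2.21]; see also [16, 18]). *Let Assumption 1 hold, and let $x$ be a local non-global minimizer of $q$ on $\{g\le0\}$ or on $\{g=0\}$. Then $g(x)=0$, and there is $\lambda\in\mathbb R$ such that $\nabla q(x)+\lambda\nabla g(x)=0$ and $A+\lambda B$ is positive definite on $\nabla g(x)^\perp$ but not positive semidefinite. For the set $\{g\le0\}$, moreover, $\lambda>0$.*

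The next lemma is the result of [1] in the form that we need. We include a proof because the location of the multipliers matters for unbounded problems.

**LEMMA 2.2.** *In the setting of Theorem 2.1, $\lambda\neq\hat\lambda$. At most one local non-global minimizer has $\lambda<\hat\lambda$, and at most one has $\lambda>\hat\lambda$. The second kind does not occur if $B\succeq0$.*

*Proof.* The first and last claims follow from $A+\lambda B\not\succeq0$.

After an affine change of variables, $q+\hat\lambda g=\|x\|^2+\text{const}$ and $B=\operatorname{diag}(\beta_1,\dots,\beta_n)$. Put
$$s=\frac1{\lambda-\hat\lambda},\qquad H=A+\lambda B=I+\frac1sB,\qquad v=Bx+b.$$
The matrix $H$ is positive definite on $v^\perp$ and is not positive semidefinite. Hence $v\ne0$, and $H$ is nonsingular with exactly one negative eigenvalue. The nonzero vector $H^{-1}v$ is $H$-orthogonal to $v^\perp$. It therefore lies outside $v^\perp$, and $v^TH^{-1}v<0$.

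Stationarity gives $x=x(s)$, where $x_i(s)=-b_i/(s+\beta_i)$. Thus $v_i=sb_i/(s+\beta_i)$, and in particular $b\ne0$. Define $\varphi(s)=g(x(s))$ and $\psi(s)=\sum_i b_i^2/(s+\beta_i)^3$. Then
$$\varphi'(s)=2s\psi(s),\qquad v^TH^{-1}v=s^3\psi(s).$$
So our value of $s$ satisfies $\varphi(s)=0$ and $\varphi'(s)<0$.

Fix the sign of $s$. The values of this sign for which $I+B/s$ is nonsingular with one negative eigenvalue form an interval, on which $\psi$ is strictly decreasing. The condition $\varphi'<0$ therefore defines a subinterval, and $\varphi$ has at most one zero there. ∎

### 2.2. Candidates and their signs.

Let $Q=\{g\le0\}$ for problem (1.2) and $Q=\{g=0\}$ for problem (1.3). For $\sigma\in\{-1,1\}^m$, set
$$X_\sigma=\{x\in Q\mid \sigma_ih_i(x)\le0,\ i\in M\}.$$
The feasible set corresponds to $\sigma=(1,\dots,1)$.

**DEFINITION 2.3.** *For $J\subseteq M$, a point $x$ is a $J$-candidate if the following hold.*

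*(i) $g(x)=0$, and $h_i(x)=0$ exactly for $i\in J$.*

*(ii) The vectors $\nabla g(x)$ and $\nabla h_i(x)$, $i\in J$, are linearly independent.*

*(iii) For some $\lambda>0$ and $\mu_i\ne0$, $i\in J$, the function $L=q+\lambda g+\sum_{i\in J}\mu_ih_i$ satisfies $\nabla L(x)=0$, and its Hessian is positive definite on the orthogonal complement of the vectors in (ii).*

*The sign vector $\sigma$ of $x$ is given by $\sigma_i=\operatorname{sign}\mu_i$ for $i\in J$ and $\sigma_i=-\operatorname{sign}h_i(x)$ for $i\notin J$. The candidate is proper if $\sigma=(1,\dots,1)$.*

By the second-order sufficient conditions, a candidate with sign vector $\sigma$ is a strict local minimizer of $q$ on $X_\sigma$, for both choices of $Q$. Candidates and their sign vectors are preserved by invertible affine changes of variables, and by multiplying $q$, $g$ or any $h_i$ by a positive number.

The next lemma is standard sensitivity analysis [7]. Like Definition 2.3, it also applies when the $h_i$ are quadratic.

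**LEMMA 2.4.** *Let $x$ be a $J$-candidate. All sufficiently close data have a $J$-candidate with the same sign vector. This candidate and its multipliers converge to the original ones as the data converge.*

*Proof.* By (ii) and (iii), the system $\nabla L=0$, $g=0$, $h_i=0$ $(i\in J)$ has a nonsingular Jacobian with respect to $(x,\lambda,\mu)$. The implicit function theorem applies, and all the remaining conditions are open. ∎

## 3. Counting the local non-global minimizers.

We first remove degenerate objectives. Call $q$ *simple* on a closed set $X$ if $X$ is empty, or $q$ is unbounded below on $X$, or $q$ has exactly one global minimizer on $X$.

**LEMMA 3.1.** *Let $X$ be closed. For every $\delta\in\mathbb R$ with at most one exception, the function $q(x)+\delta\|x\|^2+2d^Tx$ is simple on $X$ for almost every $d\in\mathbb R^n$.*

*Proof.* Assume $X\ne\emptyset$. Let $\delta_X\in[-\infty,\infty)$ be the infimum of the $\delta$ for which $q+\delta\|x\|^2$ is bounded below on $X$. Linear terms are dominated at infinity by any positive multiple of $\|x\|^2$. Hence, for every $d$, the perturbed function is unbounded below on $X$ if $\delta<\delta_X$, and coercive on $X$ if $\delta>\delta_X$.

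In the second case the optimal value is a finite concave function of $d$, and each minimizer $x$ gives the supergradient $2x$. So the minimizer is unique wherever this function is differentiable, which is almost everywhere. ∎

Let $\mathcal X$ be the finite family of sets obtained from $Q$ by imposing, for each $i\in M$, either nothing or one of $h_i\le0$, $h_i=0$, $h_i\ge0$. Suppose that Assumption 1 holds and that $q$ is simple on every member of $\mathcal X$. Fix a number $\tau$ that is smaller than $\min_{\mathbb R^n}(q+\hat\lambda g)$ and smaller than every finite value among $\inf_Xq$, $X\in\mathcal X$.

For $X\in\mathcal X$, let $\ell(X)$ be the number of local minimizers of $q$ on $X$. Let $e(X)$ be the number of connected components of $\{x\in X\mid q(x)\le\tau\}$. Define
$$\nu(X)=\ell(X)+e(X)-1\quad\text{for } X\neq\emptyset,\qquad \nu(\emptyset)=0 .$$
A nonempty $X$ either has a global minimizer or satisfies $e(X)\ge1$. Therefore
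$$\#\{\text{local non-global minimizers of }q\text{ on }X\}\le\nu(X).\tag{3.1}$$

**LEMMA 3.2.** *Let $h$ be a polynomial. Suppose that $X$ and the sets*
$$X^-=X\cap\{h\le0\},\qquad X^+=X\cap\{h\ge0\},\qquad X^0=X\cap\{h=0\}$$
*belong to $\mathcal X$. Then $\nu(X^-)+\nu(X^+)\le\nu(X)+\nu(X^0)$.*

*Proof.* If one of $X^\pm$ is empty, the other equals $X$ and the claim is clear. Assume that both are nonempty.

A local minimizer on $X^-$ or $X^+$ is a local minimizer on $X$ if $h\ne0$ there, and on $X^0$ otherwise. A point that is a local minimizer on both $X^-$ and $X^+$ is one on both $X$ and $X^0$. Hence
$$\ell(X^-)+\ell(X^+)\le\ell(X)+\ell(X^0).$$

The sublevel sets at level $\tau$ are closed and semialgebraic, so they have finitely many components. Form a bipartite multigraph whose vertices are the components for $X^-$ and those for $X^+$. Each component for $X^0$ gives an edge joining the two vertices that contain it. This graph has $e(X^0)$ edges and $e(X)$ components, so
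$$e(X^-)+e(X^+)\le e(X)+e(X^0).$$
Add the two inequalities and subtract $2$. ∎

**LEMMA 3.3.** *For $J\subseteq M$, the set $Q_J=\{x\in Q\mid h_i(x)=0,\ i\in J\}$ satisfies $\nu(Q_J)\le\kappa$.*

*Proof.* Assume $Q_J\neq\emptyset$, and restrict $q$ and $g$ to the affine space $E=\{h_i=0,\ i\in J\}$.

*Case 1. $q$ is bounded below on $Q_J$.* Then $e(Q_J)=0$ and there is exactly one global minimizer. By Lemma 2.2 there are at most $\kappa$ other local minimizers.

*Case 2. $q$ is unbounded below on $Q_J$.* Since $q+\hat\lambda g$ is bounded below, we must have $Q=\{g\le0\}$ and $\hat\lambda<0$. In particular $\kappa=2$. Every local minimizer is non-global and has $\lambda>0>\hat\lambda$. Thus $\ell(Q_J)\le1$ by Lemma 2.2.

If $q(x)\le\tau$, then $\hat\lambda g(x)>0$ by the choice of $\tau$, so $g(x)<0$. Hence $e(Q_J)$ is the number of components of $\{x\in E\mid q(x)\le\tau\}$. In suitable affine coordinates on $E$, this set is given by $\|y\|^2-\|z\|^2\le w$, where $w$ is either another coordinate or a constant. It is connected unless $w$ is a negative constant. In that case it deformation retracts onto a sphere in the $z$-space. So $e(Q_J)\le2$ and $\nu(Q_J)\le2$. ∎

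**THEOREM 3.4.** *Let Assumption 1 hold, and let $Q=\{g\le0\}$ or $Q=\{g=0\}$. There are at most $\kappa2^m$ pairs $(\sigma,x)$ such that $x$ is a strict local non-global minimizer of $q$ on $X_\sigma$. If $q$ is simple on every member of $\mathcal X$, the word "strict" may be omitted.*

*Proof.* First let $q$ be simple on every member of $\mathcal X$. Apply Lemma 3.2 successively to $h_m,\dots,h_1$. Each application replaces the two choices $h_i\le0$ and $h_i\geq 0$ by the two choices "no condition" and $h_i=0$. With Lemma 3.3, this gives
$$\sum_\sigma\nu(X_\sigma)\le\sum_{J\subseteq M}\nu(Q_J)\le\kappa2^m.\tag{3.2}$$
The claim follows from (3.1).

For general $q$, take finitely many pairs $(\sigma,x)$ as in the statement. For each pair choose a point $x'\in X_\sigma$ with $q(x')<q(x)$, and a closed ball $U$ around $x$ such that $x$ is the unique minimizer on $U\cap X_\sigma$. Balls belonging to the same $\sigma$ can be taken disjoint.

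By Lemma 3.1, there are quadratics $\tilde q$ arbitrarily close to $q$ that satisfy Assumption 1 and are simple on every member of $\mathcal X$. If $\tilde q$ is close enough, its minimum on $U\cap X_\sigma$ exceeds $\tilde q(x')$ and is attained in the interior of $U$. The chosen pairs thus give equally many pairs for $\tilde q$, and the first case applies. ∎

## 4. Construction of the candidates.

### 4.1. A model problem.

A *model* has variables $(t,x)\in\mathbb R\times\mathbb R^N$ and data
$$q=2tx_1+\sum_{k=1}^Nd_kx_k^2,\qquad g=1+f(x)-t,\qquad f(x)=\sum_{k=1}^N\omega_k(x_k-p_k)^2,\tag{4.1}$$
where $d_k>0$, $\omega_k>0$ and $\omega_1=1$. The functions $h_1,\dots,h_m$ are homogeneous linear forms in $x$ alone. Models do not satisfy Assumption 1, which will be restored in Subsection 4.2.

At a candidate of a model, stationarity in $t$ gives $\lambda=2x_1$. Hence every candidate satisfies
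$$x_1>0,\qquad t\ge1,\qquad q>0.\tag{4.2}$$

**Example 1.** Let $m=0$, $N=1$, $q=2tx+x^2$ and $g=1+(x-3)^2-t$. On $\{g=0\}$ the objective equals $2x^3-11x^2+20x$. At $x=2$ its first derivative is $0$ and its second derivative is $2$. So $(t,x)=(2,2)$ is an $\emptyset$-candidate, with $\lambda=4$.

The following merging lemma is the central step.

**LEMMA 4.1.** *Consider two models with $m$ linear constraints each, whose data are marked by one prime and two primes, respectively. Put $\rho=1+f'(0)$. For $\varepsilon>0$, define a model in the variables $(t,x,y)\in\mathbb R\times\mathbb R^{N'}\times\mathbb R^{N''}$ by*
$$\begin{aligned}
q&=2tx_1+\sum_kd_k'x_k^2+\rho\varepsilon^4\sum_kd_k''y_k^2, & g&=1+f'(x)+\rho f''(y)-t,\\
h_i&=h_i'(x)+\varepsilon h_i''(y)\quad(i\le m), & h_{m+1}&=\varepsilon^4y_1-x_1 .
\end{aligned}$$
*Fix a $J$-candidate with sign vector $\sigma$ in one of the two models. For all small $\varepsilon$, the new model has a candidate with sign vector $(\sigma,1)$ and with active set*

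*(i) $J$, if the given candidate belongs to the first model;*

*(ii) $J\cup\{m+1\}$, if it belongs to the second.*

*Proof.* (i) As $\varepsilon\to0$, the data converge to
$$q=q'(t,x),\qquad g=g'(t,x)+\rho f''(y),\qquad h_i=h_i'(x),\qquad h_{m+1}=-x_1.$$
Let $(t^*,x^*)$ be the given candidate, and consider the point $(t^*,x^*,p'')$. The function $f''$ and its gradient vanish at $p''$. So this point satisfies the first-order conditions with the old multipliers, and the active gradients remain independent.

The tangent space is the old one times $\mathbb R^{N''}$. The Hessian of $L$ is the direct sum of the old Hessian and $2\lambda\rho\operatorname{diag}(\omega'')\succ0$. Also $h_{m+1}=-x_1^*<0$ by (4.2). Thus the point is a $J$-candidate of the limit data with sign vector $(\sigma,1)$, and Lemma 2.4 applies.

(ii) Keep $y$, and replace $(t,x)$ by $(s,\zeta,u)$, where
$$t=\rho s,\qquad x_1=\varepsilon^4(y_1+\zeta),\qquad x_k=\varepsilon^2u_k\quad(2\le k\le N').$$
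This change of variables is invertible for $\varepsilon>0$. In the new variables $x=O(\varepsilon^2)$. As $\varepsilon\to0$, we therefore have, coefficient by coefficient,
$$\begin{aligned}
\frac{q}{\rho\varepsilon^4}&\to q''(s,y)+2s\zeta+\frac1\rho\sum_{k\ge2}d_k'u_k^2, &\qquad \frac g\rho&\to g''(s,y),\\
\frac{h_i}{\varepsilon}&\to h_i''(y)\quad(i\le m), & \frac{h_{m+1}}{\varepsilon^4}&=-\zeta .
\end{aligned}$$
Let $(s^*,y^*)$ be the given candidate, and extend it by $\zeta=0$, $u=0$. The first-order conditions of the limit data hold with the old multipliers and $\mu_{m+1}=2s^*$, which is positive by (4.2). The active gradients are independent.

Tangent vectors have zero $\zeta$-component, so the term $2s\zeta$ does not contribute to the Hessian on the tangent space. What remains is the old form plus a positive definite form in $u$. The point is therefore a $(J\cup\{m+1\})$-candidate with sign vector $(\sigma,1)$, and Lemma 2.4 applies again. ∎

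**Example 2.** Merging two copies of Example 1 gives
$$\min\{2tx+x^2+10\varepsilon^4y^2\mid 1+(x-3)^2+10(y-3)^2\le t,\ \varepsilon^4y\le x\}.$$
For small $\varepsilon$, this problem has a proper $\emptyset$-candidate near $(t,x,y)=(2,2,3)$ and a proper $\{1\}$-candidate near $(20,0,2)$.

**PROPOSITION 4.2.** *Let $m\ge1$ and $\mathcal F\subseteq2^M$. There is a model with $N=2^m$ that has, for every $J\subseteq M$, a $J$-candidate which is proper if and only if $J\in\mathcal F$.*

*Proof.* Let $m=1$. Example 2 settles $\mathcal F=\{\emptyset,\{1\}\}$. Replacing $h_1$ by $-h_1$ settles the empty family.

For the two remaining families, consider
$$q=2tx_1+x_1^2+x_2^2,\qquad g=1+(x_1-3)^2+(x_2-\varepsilon)^2-t,\qquad h_1=-x_2 .$$
If $h_1$ is ignored and $\varepsilon=0$, then $(2,2,0)$ is a candidate. It persists for small $\varepsilon>0$, and stationarity in $x_2$ gives $x_2=\lambda\varepsilon/(1+\lambda)>0$. This is a proper $\emptyset$-candidate.

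On the plane $x_2=0$, the problem is a small perturbation of Example 1 and so has a candidate. Stationarity in $x_2$ holds there with $\mu_1=-2\lambda\varepsilon<0$. This is a $\{1\}$-candidate that is not proper. Thus $\mathcal F=\{\emptyset\}$ is settled, and replacing $h_1$ by $-h_1$ settles $\mathcal F=\{\{1\}\}$.

To pass from $m$ to $m+1$, apply Lemma 4.1 to models for the families
$$\{J\subseteq\{1,\dots,m\}\mid J\in\mathcal F\}\quad\text{and}\quad\{J\subseteq\{1,\dots,m\}\mid J\cup\{m+1\}\in\mathcal F\}.$$
One value of $\varepsilon$ serves for all of the finitely many candidates. ∎

### 4.2. From the model to an ellipsoid.

A point $\bar x$ is an *anchor* for a set of candidates if

- $g,h_1,\dots,h_m$ vanish at $\bar x$ and have linearly independent gradients there, and
- $q(\bar x)$ is smaller than the value of $q$ at each of the candidates.

An anchor lies in every $X_\sigma$, so it shows that each of the candidates is non-global. By the implicit function theorem and Lemma 2.4, an anchor also exists for all sufficiently close data.

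**PROPOSITION 4.3.** *Let $m\ge1$ and $\mathcal F\subseteq2^M$. There are data with $n=2^m+1$ and $B\succ0$ such that the following hold.*

*(i) For every $J\subseteq M$ there is a $J$-candidate $z_J$, with multiplier $\lambda_J$, which is proper if and only if $J\in\mathcal F$.*

*(ii) These candidates have an anchor $\bar z$.*

*(iii) There is $\lambda_0>\max_J\lambda_J$ with $A+\lambda_0B\succ0$ such that the minimizer $z^0$ of $q+\lambda_0g$ satisfies $g(z^0)>0$ and $h_i(z^0)=0$ for all $i\in M$.*

*Proof.* Start from the model of Proposition 4.2. For $\delta>0$, put
$$g_\delta=g+\delta^2t^2,\qquad \lambda_0=\sqrt2/\delta .$$
The function $g_\delta$ is strictly convex. Substitute $t=s/\delta^2$ and $x=y/\delta$. As $\delta\to0$,
$$\delta^2g_\delta\to G(s,y):=s^2-s+\sum_k\omega_ky_k^2,\qquad \delta^3(q+\lambda_0g_\delta)\to2sy_1+\sqrt2\,G(s,y).$$
Since $\omega_1=1$, the last function is strictly convex. Its minimizer is $s=1$, $y=(-1/\sqrt2,0,\dots,0)$, and $G=1/2$ there.

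For small $\delta$, it follows that $q+\lambda_0g_\delta$ is strictly convex and that its minimizer $z^0=(t^0,x^0)$ satisfies
$$g_\delta(z^0)>0,\qquad v:=x^0/t^0=O(\delta).$$
Define $h_i^\delta(t,x)=h_i(x-tv)$. These forms vanish on the line $\Lambda=\{(t,tv)\mid t\in\mathbb R\}$, which contains $z^0$.

We take the data $(q,g_\delta,h_1^\delta,\dots,h_m^\delta)$. In the original variables they converge to the model as $\delta\to0$, so Lemma 2.4 gives (i). The $\lambda_J$ stay bounded while $\lambda_0\to\infty$, which completes (iii).

As polynomials in $t$, the restrictions of $g_\delta$ and $q$ to $\Lambda$ converge to $1+f(0)-t$ and to $0$, respectively. Hence $g_\delta$ has a simple zero $\bar z$ on $\Lambda$ with $q(\bar z)\to0$. The values $q(z_J)$ have positive limits by (4.2). The forms $h_i^\delta$ are independent because an $M$-candidate exists. They vanish along $\Lambda$, whereas the derivative of $g_\delta$ along $\Lambda$ at $\bar z$ is nonzero. Thus $\bar z$ is an anchor. ∎

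### 4.3. An indefinite constraint.

Lemma 2.2 allows one local non-global minimizer on each side of $\hat\lambda$. We now fill both sides on all faces at once, without adding a linear constraint.

**PROPOSITION 4.4.** *Let $m\ge1$ and $\mathcal F',\mathcal F''\subseteq2^M$. There are data with $n=2^{m+1}+2$ that satisfy Assumption 1 with $\hat\lambda>0$ and have two distinct $J$-candidates for every $J\subseteq M$. The first is proper if and only if $J\in\mathcal F'$, and the second if and only if $J\in\mathcal F''$. These $2^{m+1}$ candidates have an anchor.*

*Proof.* Apply Proposition 4.3 to $\mathcal F'$ and $\mathcal F''$, and mark the results by one and two primes. Let $y^c$ be the minimizer of $g'$, and put $r=-g'(y^c)$. Then $r>0$, because $g'$ has a zero with nonzero gradient. Let $\lambda_0$ and $z^0$ be given by part (iii) for the second data set. Put
$$\theta=\frac r{g''(z^0)}>0,\qquad H=A''+\lambda_0B''\succ0,\qquad R(z)=(z-z^0)^TH(z-z^0).$$
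Then $R$ differs from $q''+\lambda_0g''$ by a constant. In the variables $(y,z)$, define
$$q=q'(y)+\varepsilon^{-4}R(z),\qquad g=g'(y)+r-\theta g''(z),\qquad h_i=h_i'(y)+\varepsilon^{-1}h_i''(z).$$

*Regularity.* Fix $\hat\lambda>0$ with $A'+\hat\lambda B'\succ0$. Then
$$A+\hat\lambda B=(A'+\hat\lambda B')\oplus(\varepsilon^{-4}H-\hat\lambda\theta B'')\succ0$$
for small $\varepsilon$.

*The first candidates.* Substitute $z=z^0+\varepsilon^2u$. Since $h_i''(z^0)=0$ and $\theta g''(z^0)=r$, we have
$$q=q'(y)+u^THu,\qquad g\to g'(y),\qquad h_i\to h_i'(y).$$
The point $(y,u)=(z_J',0)$ is a $J$-candidate of the limit data, with the sign vector of $z_J'$. By Lemma 2.4 it persists for small $\varepsilon$, and its objective value tends to $q'(z_J')$.

*The second candidates.* In the variables $(y,z)$, the function $g$ does not depend on $\varepsilon$, and
$$\varepsilon^4q\to R(z),\qquad \varepsilon h_i\to h_i''(z).$$
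At $(y^c,z_J'')$ we have $g=0$ and $\nabla g=(0,-\theta\nabla g''(z_J''))$. Take $\lambda=(\lambda_0-\lambda_J'')/\theta>0$ and the multipliers $\mu_i$ of $z_J''$. Up to a constant, the Lagrangian of the limit data is
$$\lambda g'(y)+\Big(q''(z)+\lambda_J''g''(z)+\sum_{i\in J}\mu_ih_i''(z)\Big).$$
Its gradient vanishes at $(y^c,z_J'')$. The tangent space is the $y$-space times the tangent space of $z_J''$, and the Hessian is positive definite there because $B'\succ0$. So $(y^c,z_J'')$ is a $J$-candidate with the sign vector of $z_J''$, and it persists for small $\varepsilon$.

Since $g''(z_J'')=0<g''(z^0)$, we have $R(z_J'')>0$. The value of $q$ at the second candidate therefore tends to $+\infty$. In particular the two $J$-candidates are distinct.

*The anchor.* At $(\bar z',z^0)$ all constraint functions vanish, and the $y$-components of their gradients are independent. The objective value is $q'(\bar z')$, which lies below the values of all the candidates for small $\varepsilon$. ∎

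## 5. The patterns of local non-global minimizers.

### 5.1. Realization.

We can now prove the main result.

**THEOREM 5.1.** *Let $m\ge1$, let $\pi:2^M\to\{0,1,2\}$ be arbitrary, and let $n=2^{m+1}+2$. There is a nonempty open set of data, all satisfying Assumption 1 with $\hat\lambda>0$, such that for almost all data in this set each of the problems (1.2) and (1.3) has*

*(i) exactly one global minimizer, and*

*(ii) exactly $\pi(J)$ local non-global minimizers with active set $J$, for every $J\subseteq M$, all of them strict.*

*If $\pi$ takes values in $\{0,1\}$, the same holds with $n=2^m+1$ and $B\succ0$.*

*Proof.* Apply Proposition 4.4 with $\mathcal F'=\{J\mid\pi(J)\ge1\}$ and $\mathcal F''=\{J\mid\pi(J)=2\}$. Its conclusions remain valid on an open neighborhood of the resulting data.

Consider the data for which $q$ fails to be simple on some member of $\mathcal X$, for either choice of $Q$. They form a semialgebraic set, which has measure zero by Lemma 3.1 and Fubini's theorem. Take data in the neighborhood and outside this set.

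The feasible set contains the anchor, and $q\ge q+\hat\lambda g$ on it. So $q$ is bounded below there, and simplicity gives (i).

Each of the $2^{m+1}$ candidates is a strict local minimizer on $X_\sigma$, where $\sigma$ is its sign vector. It is non-global because of the anchor. This gives $2^{m+1}$ distinct pairs $(\sigma,x)$. By Theorem 3.4 there are no others, strict or not. The local non-global minimizers for $\sigma=(1,\dots,1)$ are therefore exactly the proper ones among these candidates, which proves (ii).

For the last statement, use Proposition 4.3 with $\mathcal F=\{J\mid \pi(J)=1\}$, and Theorem 3.4 with $\kappa=1$. ∎

Taking $\pi\equiv2$ shows that Theorem 3.4 is sharp even for a single choice of signs.

**COROLLARY 5.2.** *For every $m\ge1$, the maximum number of strict local non-global minimizers of (1.2), over all dimensions and all data satisfying Assumption 1, is $2^{m+1}$. The same is true for (1.3).*

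In particular, the problem with one linear constraint solved by Algorithm 5.2 of [16] has at most four strict local non-global minimizers, and four can occur.

### 5.2. The number of variables.

The exponential dimension in Theorem 5.1 cannot be avoided. We show this by counting sign conditions, a method due to Warren [19]. Two standard facts are needed.

**(F1)** For $s$ polynomials of degree at most $d$ in $K$ variables, the sets on which all of them have fixed signs have at most $(2sd)^{O(K)}$ connected components in total [12].

**(F2)** Given $s$ polynomials of degree at most $d$ in $(\lambda,w)\in\mathbb R\times\mathbb R^K$, there are $(2sd)^{O(1)}$ polynomials in $w$ of degree $O(d^2)$ with the following property. On each connected semialgebraic set where the latter have fixed signs, the number of values of $\lambda$ satisfying a given sign condition on the former is constant. This is the projection step of cylindrical decomposition [3, Chapters 5 and 11].

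**THEOREM 5.3.** *There is an absolute constant $c>0$ such that the following holds for every $m\geq 1$. At most $2^{2^{m-1}}$ functions on $2^M$ occur, for some $n\le c\,2^m/m^2$, as the pattern of (1.2) on a set of data of positive measure satisfying Assumption 1.*

There are $2^{2^m}$ functions with values in $\{0,1\}$ and $3^{2^m}$ with values in $\{0,1,2\}$. So all but a doubly exponentially small fraction of either class require $n>c\,2^m/m^2$.

*Proof.* Fix $n$. Almost all data satisfying Assumption 1 have the following properties.

(a) Every local minimizer satisfies linear independence of the active gradients, strict complementarity and the second-order sufficient condition. Spingarn and Rockafellar [15] proved this for almost all perturbations of the linear term of the objective and of the right-hand sides.

(b) If a local minimizer has active set $J$ and multiplier $\lambda$, then the restriction of $A+\lambda B$ to $\{c_i\mid i\in J\}^\perp$ is nonsingular. Indeed, by Assumption 1 the restriction is singular for only finitely many $\lambda$. For each of these, stationarity confines $a$ to an affine hyperplane.

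(c) There is at most one global minimizer, by Lemma 3.1.

It suffices to count the patterns of such data. By Assumption 1, a linear change of variables makes $A$ and $B$ diagonal. This preserves (a), (b), (c) and the pattern, and leaves a vector $w$ of $K=O(nm)$ coefficients.

Fix $J$. For a given $\lambda$, the equations
$$\nabla q(x)+\lambda\nabla g(x)+\sum_{i\in J}\mu_ic_i=0,\qquad h_i(x)=0\quad(i\in J)$$
are linear in $(x,\mu)$. By (a) and (b), the local minimizers with active set $J$ correspond bijectively to the values of $\lambda$ for which this system is nonsingular and its solution satisfies the following:

- $\mu_i>0$ for $i\in J$, and $h_i(x)<0$ for $i\notin J$;
- either $\lambda=0$ and $g(x)<0$, or $\lambda>0$ and $g(x)=0$;
- $A+\lambda B$ is positive definite on the orthogonal complement of the active gradients.

The last condition says that the matrix $A+\lambda B$, bordered by the active gradients, has $n$ positive eigenvalues. By Descartes' rule, this is decided by the signs of the coefficients of its characteristic polynomial. By Cramer's rule, all the conditions are therefore decided by the signs of $O(n+m)$ polynomials in $(\lambda,w)$ of degree $O((n+m)^2)$.

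Apply (F2) for each $J$, and then apply (F1) to all the resulting polynomials. The function that counts all local minimizers by active set has at most
$$\big(2^m(n+m)\big)^{O(nm)}$$
possibilities. By (c), each of them leaves at most $2^m+1$ possibilities for the pattern.

Now sum over $n\le n_0$, where $1\le n_0\le2^m$. The total is at most $2^{Cn_0m^2}$ for an absolute constant $C\geq 1$. The theorem follows with $c=1/(2C)$. ∎

## 6. Application.

The same arguments apply to several quadratic constraints with a common Hessian. Consider
$$\begin{aligned}\min\quad&q(x)\\ &g_j(x):=x^TBx+2b_j^Tx+\beta_j\le0,\quad j=1,\dots,k,\\ &h_i(x)\le0,\quad i\in M.\end{aligned}\tag{6.1}$$
For $B=I$ this is minimization over an intersection of balls and halfspaces, as in [4, 5].

**THEOREM 6.1.** *Let $k\ge2$ and $m\ge0$. Under Assumption 1, problem (6.1) has at most $(2^k-1)2^{m+1}$ strict local non-global minimizers. Some instance satisfying Assumption 1 has at least $2^{k+m}$.*

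*Proof.* Let $Y_j$ be the set defined by $g_1\le0,\dots,g_j\le0$ and the linear constraints. For $j\ge2$, put
$$Z_j=Y_{j-1}\cap\{g_j=0\}=\{g_j=0,\ \ g_l-g_j\le0\ (l<j),\ \ h_i\le0\ (i\in M)\}.$$
The differences $g_l-g_j$ are affine. So $Z_j$ is the feasible set of a problem (1.3) with $m+j-1$ linear constraints.

Let $\mathcal X$ now consist of the families of Section 3 for $Y_1,Z_2,\dots,Z_k$, together with the sets $Y_j$ and $Y_{j-1}\cap\{g_j\ge0\}$. As in the proof of Theorem 3.4, we may assume that $q$ is simple on every member. Choose $\tau$ as before, below each $\min(q+\hat\lambda g_j)$. Lemma 3.2 and (3.2) give
$$\nu(Y_1)\le2^{m+1},\qquad \nu(Y_j)\le\nu(Y_{j-1})+\nu(Z_j)\le\nu(Y_{j-1})+2^{m+j}.$$
Summing and using (3.1) proves the upper bound.

For the lower bound, apply Proposition 4.4 with $m+k-1$ linear constraints and all $2^{k+m}$ candidates proper. Replace $k-1$ of the constraints $h_i\le0$ by $h_i+\varepsilon g\le0$. By Lemma 2.4 the candidates persist for small $\varepsilon>0$, and the anchor remains feasible with a smaller objective value. After division by $\varepsilon$, the modified constraints have the same Hessian as $g$. ∎

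## 7. Conclusions.

We have studied one quadratic constraint combined with $m$ linear inequalities, under the condition $A+\hat\lambda B\succ0$. Every assignment of zero, one or two local non-global minimizers to the active sets occurs, and the maximum number of strict local non-global minimizers is $2^{m+1}$. Thus, when the dimension is unrestricted, the presence or absence of such minimizers on some faces implies nothing about their presence on any other face.

Our instances have exponentially many variables, so they do not give a lower bound on the cost of solving (1.2) in terms of the input size. Theorem 5.3 concerns most patterns, and we do not know whether the particular pattern $\pi\equiv2$ can occur in a dimension polynomial in $m$. For problem (6.1), the maximum number is determined only within a factor of two.
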